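\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sfS}{\mathsf{S}}
\newcommand{\sfV}{\mathsf{V}}
\newcommand{\sfM}{\mathsf{M}}
\newcommand{\sfE}{\mathsf{E}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\lpii}{\mbox{\rm\L}\Pi\frac{1}{2}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{An Elementary Proof of the Complexity Bounds\\ for Expectation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the complexity bounds of Godo and Marchioni for Expectation Games over
finite-valued \L ukasiewicz logic. The existence of an equilibrium is decidable in EXPSPACE, hence
in 2-EXPTIME, and a given profile of rational mixed strategies can be checked in PSPACE. Both bounds
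come from one matrix computation, and neither proof appeals to a decision procedure for the theory
of the reals.
\end{abstract}

\section{Introduction}

A player who wants only a high expected payoff is easy to analyse: if she can gain by deviating,
she can gain with a pure strategy. This fails when her goal compares several expectations. A fund
manager who is asked to match a rival's expected return, for instance, may need a mixture of two
investments, each of which would be a poor choice alone. Godo and Marchioni \cite{GM13,GM14}
introduced Expectation Games to describe such goals. They start from a \L ukasiewicz game
\cite{MW15} and give each player a piecewise rational, possibly discontinuous, function of all the
expected payoffs to maximise.

Their main result \cite[Theorems 5.3 and 5.4]{GM14} places the existence of an equilibrium in
2-EXPTIME and the verification of a rational profile in PSPACE. The argument outlined there, which
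is the only one we know of, translates both problems into sentences about real closed fields. The
work is then done by two substantial theorems: Grigor'ev's decision procedure for sentences with
alternating quantifiers \cite{Gr88}, and Canny's for existential sentences \cite{Ca88}.

Here we prove both bounds without either theorem. In a game with $n$ players, a player who can gain
by deviating can gain by mixing $n+1$ pure strategies. Once these are chosen, the deviation has only
$n+1$ real unknowns. We can therefore afford to test for it by a computation of exponential size,
since the profile under examination already has exponential size. The test computes the signature of
one explicit symmetric matrix. Applied once, it recognises equilibria. Applied a second time, to the
circuit that recognises them, it decides whether there is one. We need no enumeration of sign
conditions, no sample points, no arithmetic on algebraic numbers and no estimates on the size of
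solutions. For existence we obtain EXPSPACE. That sharper bound also follows by combining the
translation of \cite{GM14} with Renegar's parallel algorithm \cite{Re92}, so our contribution is the
proof.

The ingredients have precedents. Deforming a system until its leading terms are pure powers, with
symbolic parameters of different orders of magnitude, belongs to the critical point method
\cite{BPR06,Re92}. The sixth-power penalty that we use appears in recent preprints of Meiburg
\cite{Me26} and OpenAI \cite{OA26}, and the latter observes that the penalised minimum stays bounded
exactly when a zero exists. Those works prove stronger bounds for real sentences, in the counting
hierarchy, by much longer arguments that select and label real roots. We count the roots instead,
with Hermite's form and Descartes' rule, as in \cite{PRS93,We98}. The encoding of a computation by a
quartic is due to Blum, Shub and Smale \cite{BSS89}. Small supports were used for the complexity of
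probability logics in \cite{FHM90}, the polytope of attainable payoff vectors is familiar from
multi-objective games (see, e.g., \cite{LTHW25}), and exponentially large existential sentences give
an EXPSPACE bound in \cite{ZBL23}.

Throughout, each proposition and theorem is stated at the end of the argument that proves it.

\section{Algebraic Background}

We rely on the following classical facts. The \emph{signature} of a real symmetric matrix is the
number of its positive eigenvalues minus the number of its negative ones, with multiplicity.

\begin{enumerate}
\item[(F1)] \emph{Carath\'eodory's theorem} \cite[Theorem 17.1]{Ro70}. Each point in the convex hull
of a set $X\subseteq\R^n$ is a convex combination of $n+1$ points of $X$, not necessarily distinct.

\item[(F2)] \emph{Monomial bases} \cite[Chapter 2, \S9 and Chapter 5, \S3]{CLO07}. Let
$I\subseteq\R[y_0,\dots,y_r]$ be generated by polynomials $y_j^{d_j}-h_j$, for $0\le j\le r$, where
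$h_j$ has total degree less than $d_j$. Then the monomials $\prod_j y_j^{\alpha_j}$ with
$0\le\alpha_j<d_j$ form a basis of $\R[y_0,\dots,y_r]/I$. (The generators are a Gr\"obner basis,
because their leading monomials are pairwise coprime.)

\item[(F3)] \emph{Hermite's form} \cite{PRS93}, \cite[Chapter 2, \S5]{CLO05}. Let $I$ be an ideal
such that $\R[y_0,\dots,y_r]/I$ has a finite basis $B$. For $a,b\in B$, let $H_{a,b}$ be the trace of
multiplication by $ab$ on this quotient. Then the signature of $H$ is the number of distinct real
zeros of $I$. (A real zero contributes a positive square to the form, and a pair of conjugate zeros
contributes one square of each sign.)

\item[(F4)] \emph{Descartes' rule} \cite[Chapters 2 and 4]{BPR06}. Let $H$ be real symmetric and
$\chi(X)=\det(X\cdot\mathrm{Id}-H)$. The signature of $H$ is the number of sign changes in the
coefficients of $\chi(X)$ minus the number for $\chi(-X)$, zero coefficients being skipped.

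\item[(F5)] \emph{Linear algebra} \cite{Be84,BCP83}. Over a commutative ring, the characteristic
polynomial of a $D\times D$ matrix is computed by a fixed sequence of additions, subtractions and
multiplications, which can be written down in time $\poly(D)$. For matrices over $\mathbb{Z}[t,u]$
whose entries are given as full arrays of binary coefficients, characteristic polynomials and powers
(with unary exponent) have polynomial length and are computable in polylogarithmic work space.
\end{enumerate}

A \emph{circuit} $C$ is a sequence of $|C|$ gates. Each gate is a real input, one of the constants
$0,1$, or one of the operations
\[
a+b,\qquad a-b,\qquad ab,\qquad |a|,\qquad a^{-1}\quad(\mbox{with } 0^{-1}=0)
\]
applied to earlier gates. The last gate is the output, and $C$ \emph{accepts} when the output is $1$.
The truth value of $a>0$ is
\[
[a>0]=(a+|a|)(a+a)^{-1}.
\]
Hence a comparison, a Boolean connective or a choice between two cases costs $O(1)$ gates. A rational
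constant with $\beta$ bits costs $O(\beta)$ gates.

\section{A Test for Real Solutions}

This section shows how to tell whether a circuit accepts some real input. We treat a single
non-negative polynomial first, and then reduce circuits to that case.

\subsection{Quartics}

Let $F(y_1,\dots,y_r)$ be a real polynomial of degree at most $4$ that is non-negative on $\R^r$. We
want to know whether it has a real zero. For real parameters $t$ and $u$, put
\[
N=y_1^6+\dots+y_r^6,\qquad G=N+6tF,
\]
and consider the following system in $y_0,\dots,y_r$:
\begin{equation}\label{eq:system}
y_0^8=u-G,\qquad\qquad y_j^5=-t\,\frac{\partial F}{\partial y_j}\quad(1\le j\le r).
\end{equation}
It has a real solution exactly when $G$ has a real critical point with value at most $u$.

Say that a property of $(t,u)$ holds \emph{eventually} if, for every sufficiently large $u$, it holds
for all $t$ beyond a threshold that may depend on $u$. If finitely many properties hold eventually,
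then so does their conjunction, and in particular some pair $(t,u)$ has them all.

\medskip\noindent\textbf{From zeros to critical points.}
Suppose that $F(y^*)=0$, and take any $t\ge0$ and $u\ge N(y^*)$. Since $G\ge N$, the polynomial $G$
attains its minimum. It does so at a critical point, with value at most $G(y^*)=N(y^*)\le u$. So
\eqref{eq:system} eventually has a real solution.

Suppose instead that $F$ has no real zero, and fix $u\ge0$. On the compact set $\{N\le u\}$ we have
$F\ge\varepsilon$ for some $\varepsilon>0$. Whenever $6t\varepsilon>u$, we get $G>u$ on this set and
$G\ge N>u$ outside it. So \eqref{eq:system} eventually has no real solution.

\medskip\noindent\textbf{From critical points to a matrix.}
The right-hand sides in \eqref{eq:system} have degrees $6$ and at most $3$ in $y$. By (F2), for every
real $t$ and $u$, the quotient by these equations has the same basis
\[
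B=\{y_0^{\alpha_0}\cdots y_r^{\alpha_r}\mid \alpha_0<8,\ \ \alpha_1,\dots,\alpha_r<5\}.
\]
It consists of $8\cdot5^r$ monomials of degree at most $4r+7$. Let $d=3(4r+7)$, and consider the
space of polynomials in $y_0,\dots,y_r$ of degree at most $d$. Its dimension is
$\binom{d+r+1}{r+1}=2^{O(r)}$.

Define a linear map $W$ on this space as follows. It fixes the monomials in $B$. In any other
monomial, it replaces the first available factor among $y_0^8,y_1^5,\dots,y_r^5$, once, by the
corresponding right-hand side of \eqref{eq:system}. A replacement lowers the degree and preserves the
class in the quotient, so $W^d$ sends each monomial to its expansion in the basis $B$. The matrix of
(F3) is therefore
\begin{equation}\label{eq:hermite}
H_{a,b}=\sum_{c\in B}\bigl(\mbox{coefficient of $c$ in } W^d(abc)\bigr)\qquad(a,b\in B).
\end{equation}
The entries of $W$ are polynomials of degree at most $1$ in $t,u$. Hence the coefficients of
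$\chi(X)=\det(X\cdot\mathrm{Id}-H)$ are polynomials of degree at most $d|B|$ in $t,u$.

\medskip\noindent\textbf{The test.}
A non-zero polynomial in $t,u$ eventually has the sign of its leading coefficient, where we take
first the highest power of $t$ and then, among those terms, the highest power of $u$. By (F4), the
signature of $H$ is thus eventually equal to a constant $\sigma$, which is read off from these leading
coefficients. By (F3), the system \eqref{eq:system} eventually has exactly $\sigma$ real solutions.
Comparing with the two cases above, we conclude that
\[
\mbox{$F$ has a real zero}\quad\mbox{if and only if}\quad\sigma>0.
\]
The whole test is the computation
\begin{equation}\label{eq:test}
F\ \longmapsto\ W\ \longmapsto\ W^d\ \longmapsto\ H\ \longmapsto\ \chi\ \longmapsto\ \sigma .
\end{equation}

\medskip\noindent\textbf{Its cost.}
To carry out \eqref{eq:test} by a circuit, store each polynomial in $t,u$ as an array of
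coefficients, discarding terms of degree above $d|B|$. This does not affect $\chi$. All matrices and
arrays have size $2^{O(r)}$, so by (F5) we reach $\chi$ with $2^{O(r)}$ gates. Leading coefficients
and sign changes are then found by scanning the arrays, with $O(1)$ comparisons and choices per
entry. The circuit depends only on $r$, and its construction also takes time $2^{O(r)}$.

Now suppose that $F$ has integer coefficients of at most $\beta$ bits. Then $W$ has length
$2^{O(r)}\beta$, and each of its entries is computable in time $\poly(r+\beta)$. Each of the other
four stages has output of polynomial length and runs in work space polylogarithmic in the length of
its input. For $W^d$ and $\chi$ this is (F5), while $H$ and $\sigma$ require only summing, scanning and
counting. We compose the five stages in the usual way, recomputing a bit of an intermediate result
whenever it is needed. The total space is $\poly(r+\beta)$. This proves:

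\begin{proposition}\label{prop:quartic}
Let $F$ range over the real polynomials of degree at most $4$ in $r$ variables that are non-negative
on $\R^r$.
\begin{enumerate}
\item[(a)] In time $2^{O(r)}$ one can construct a circuit that, given the coefficients of $F$,
outputs $1$ if $F$ has a real zero and $0$ otherwise.
\item[(b)] If $F$ has integer coefficients of at most $\beta$ bits, the existence of a real zero is
decidable in space $\poly(r+\beta)$.
\end{enumerate}
\end{proposition}

\subsection{Circuits}

Let $C(x,y)$ be a circuit whose inputs are divided into two tuples. Introduce a variable for each
gate, using $x$ and $y$ for the inputs. A constant, sum, difference or product is described by one
equation of degree at most $2$. For each remaining gate take a new variable $w$, and use
\[
\begin{array}{lcl}
c=|a| & \iff & \exists w\ (c^2=a^2,\ \ c=w^2),\\[2pt]
c=a^{-1} & \iff & \exists w\ (w=ac,\ \ aw=a,\ \ cw=c).
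\end{array}
\]
In the second line, $a\neq0$ forces $w=ac=1$, while $a=0$ forces $w=c=0$. Add the equation saying
that the output is $1$, and let $F$ be the sum of the squares of the differences between the two sides
of all the equations.

Then $F$ is non-negative and has degree at most $4$, with $O(|C|)$ variables and integer coefficients
of absolute value $O(|C|)$. For each real $x$, the polynomial $F(x,\cdot)$ has a real zero exactly
when $C$ accepts $(x,y)$ for some $y$. The coefficients of $F(x,\cdot)$ are computed from $x$ with
$\poly(|C|)$ gates. Applying Proposition~\ref{prop:quartic}(a) to $F(x,\cdot)$, and
Proposition~\ref{prop:quartic}(b) to $F$ itself, gives:

\begin{proposition}\label{prop:circuit}
Let $C(x,y)$ be a circuit.
\begin{enumerate}
\item[(a)] In time $2^{O(|C|)}$ one can construct a circuit that, given a real tuple $x$, outputs $1$
if $C$ accepts $(x,y)$ for some real tuple $y$, and $0$ otherwise.
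\item[(b)] Whether $C$ accepts some real input is decidable in space $\poly(|C|)$.
\end{enumerate}
\end{proposition}

\section{Expectation Games}

We now recall the games of \cite{GM14} and describe their profitable deviations. Let
$L_k=\{0,\frac1k,\dots,1\}$. Formulas of the logic \L$^c_k$ are built from variables ranging over
$L_k$, constants for the elements of $L_k$, and the connective $a\to b=\min(1,1-a+b)$. Formulas of
$\lpii$ take values in $[0,1]$. They use the constants $0$ and $\frac12$, the connective $\to$, the
product $a\odot b=ab$, and the connective $a\to_\Pi b$, whose value is $1$ if $a\le b$ and $b/a$
otherwise. The other usual connectives are definable from these.

\begin{definition}[\cite{GM14}]
An Expectation Game with players $P_1,\dots,P_n$ is given by:
\begin{enumerate}
\item an integer $k\ge1$ and a set of $m$ variables, partitioned into $\sfV_1,\dots,\sfV_n$;
\item for each $P_i$, a payoff formula $\varphi_i$ of {\rm\L}$^c_k$ in these variables;
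\item for each $P_i$, a goal $\Phi_i$, built with the connectives of $\lpii$ from the atoms
$\sfE\varphi_1,\dots,\sfE\varphi_n$.
\end{enumerate}
\end{definition}

The pure strategies of $P_i$ form the set $\sfS_i$ of maps $\sfV_i\to L_k$, and her mixed strategies
form the set $\sfM_i$ of probability distributions on $\sfS_i$. We identify a pure strategy with the
distribution concentrated on it. For $\vec s\in\sfS=\sfS_1\times\dots\times\sfS_n$, let
$f(\vec s\,)\in(L_k)^n$ list the values of $\varphi_1,\dots,\varphi_n$. A \emph{model} is determined
by a profile $\pi=(\pi_1,\dots,\pi_n)$ of mixed strategies. It interprets the atoms $\sfE\varphi_j$ as
the coordinates of
\begin{equation}\label{eq:expectation}
\bv(\pi)=\sum_{\vec s\in\sfS}\pi_1(s_1)\cdots\pi_n(s_n)\,f(\vec s\,).
\end{equation}
The value of $\Phi_i$ is then $g_i(\bv(\pi))$, where $g_i:[0,1]^n\to[0,1]$ is the truth function of
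$\Phi_i$. Write $(\rho,\pi_{-i})$ for the profile in which $\rho$ replaces $\pi_i$. The profile $\pi$
is a \emph{Nash Equilibrium} if
\[
g_i(\bv(\rho,\pi_{-i}))\le g_i(\bv(\pi))\qquad\mbox{for all $i$ and all $\rho\in\sfM_i$.}
\]

Each $g_i$ is computed by a circuit with $O(1)$ gates per connective, because on $[0,1]$
\[
a\to b=1-[a>b](a-b),\qquad a\to_\Pi b=1-[a>b](a-b)a^{-1}.
\]
So in polynomial time we can construct a circuit $C_i$, with inputs $z,z_0,\dots,z_n\in\R^n$ and
$\lambda\in\R^{n+1}$, that tests the conditions
\[
\lambda_0,\dots,\lambda_n\ge0,\qquad\sum_{j=0}^n\lambda_j=1,\qquad
g_i\Bigl(\sum_{j=0}^n\lambda_jz_j\Bigr)>g_i(z).
\]
Outside $[0,1]^n$, we let $g_i$ denote whatever its circuit computes.

By \eqref{eq:expectation}, we have $\bv(\rho,\pi_{-i})=\sum_{s\in\sfS_i}\rho(s)\,\bv(s,\pi_{-i})$. The
vectors that $P_i$ can bring about therefore form the convex hull of the points
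$\bv(s,\pi_{-i})\in\R^n$. By (F1), they are exactly the convex combinations of $n+1$ such points.
Hence:

\begin{proposition}\label{prop:deviation}
A profile $\pi$ fails to be a Nash Equilibrium if and only if there are a player $P_i$, pure
strategies $s^0,\dots,s^n\in\sfS_i$ and a vector $\lambda\in\R^{n+1}$ such that $C_i$ accepts
$(x,\lambda)$, where
\begin{equation}\label{eq:parameters}
x=\bigl(\bv(\pi),\ \bv(s^0,\pi_{-i}),\ \dots,\ \bv(s^n,\pi_{-i})\bigr).
\end{equation}
\end{proposition}

\section{Complexity}

\begin{definition}
\textsc{Non-Emptiness} asks whether a given Expectation Game has a Nash Equilibrium.
\textsc{Membership} asks whether a given profile of rational mixed strategies is a Nash Equilibrium
of a given Expectation Game.\footnote{We use the names as in Theorems 5.3 and 5.4 of \cite{GM14}.
They are interchanged in Definition 5.1 of that paper.}
\end{definition}

Let $\ell$ be the length of the input. The players, the variables and $k$ are all part of the input,
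and $k$ may be written in binary. A profile is given by listing its probabilities as fractions in
binary, and those equal to zero may be omitted. Thus $n,m\le\ell$, an element $\vec s$ of $\sfS$ has
$\poly(\ell)$ bits, and $f(\vec s\,)$ is computable in polynomial time. A choice of
$(i,s^0,\dots,s^n)$ in Proposition~\ref{prop:deviation} also has $\poly(\ell)$ bits, so there are at
most $2^{\poly(\ell)}$ choices.

We begin with \textsc{Non-Emptiness}. Proposition~\ref{prop:circuit}(a) turns $C_i(x,\lambda)$ into a
circuit $D_i(x)$, of size $2^{\poly(\ell)}$, that tells whether $C_i$ accepts $(x,\lambda)$ for some
$\lambda$. Form a circuit $Q$ with one input $\pi_i(s)$ for each $i$ and each $s\in\sfS_i$, which does
the following:
\begin{enumerate}
\item it checks that every $\pi_i$ is a probability distribution;
\item it computes $\bv(\pi)$ and all the vectors $\bv(s,\pi_{-i})$ from \eqref{eq:expectation};
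\item for every choice of $(i,s^0,\dots,s^n)$, it checks that a copy of $D_i$ outputs $0$ on the
tuple \eqref{eq:parameters}.
\end{enumerate}
Let $Q$ accept when all the checks succeed. By Proposition~\ref{prop:deviation}, it accepts exactly
the Nash Equilibria. It consists of $2^{\poly(\ell)}$ parts of size $2^{\poly(\ell)}$ each, and we can
write it down in time $2^{\poly(\ell)}$. Proposition~\ref{prop:circuit}(b) decides whether $Q$ accepts
some input in space $\poly(|Q|)=2^{\poly(\ell)}$. A halting computation in exponential space takes at
most doubly exponential time, so we have proved:

\begin{theorem}
\textsc{Non-Emptiness} for Expectation Games is in {\rm EXPSPACE}, and hence in {\rm 2-EXPTIME}.
\end{theorem}

For \textsc{Membership}, let $q$ be $k$ times the product of the denominators of all the listed
probabilities. It has $O(\ell)$ bits. In the sum \eqref{eq:expectation} for $\bv(\pi)$ or for
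$\bv(s,\pi_{-i})$, the coordinates of every term and of every partial sum are multiples of $1/q$ in
$[0,1]$. So each of these vectors has polynomial length, and we compute it in polynomial space by
running through $\sfS$.

Now go through the choices $(i,s^0,\dots,s^n)$ one at a time, reusing space. For each, compute the
tuple \eqref{eq:parameters} and substitute it into $C_i$ as rational constants. The result is a
circuit of size $\poly(\ell)$ with input $\lambda$, and Proposition~\ref{prop:circuit}(b) decides in
polynomial space whether it accepts some input. By Proposition~\ref{prop:deviation}, $\pi$ is an
equilibrium exactly when every answer is negative. This gives:

\begin{theorem}
\textsc{Membership} for Expectation Games and profiles of rational mixed strategies is in
{\rm PSPACE}.
\end{theorem}

\section{Extensions and Future Work}

The proof uses only the semantics of the logics, and no axiomatisation or completeness theorem. Both
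bounds hold, by the same argument, if the $L_k$-valued payoffs are given by Boolean circuits and the
goals by circuits in the sense of Section 2. Finiteness of the strategy sets is needed, because $Q$
has an input for each pure strategy. Games over infinite-valued \L ukasiewicz logic, proposed in
\cite{GM14}, are therefore not covered. We have proved upper bounds only, and it would be of interest
to determine the exact complexity of the two problems.

\end{document}
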